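# Entries of Time-Varying Precision Matrices From One Observation per Subject, With a Sharp Limit on the Number of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cross-sectional studies of development, each of $n$ subjects provides a $p$-vector at a single random age. Age-varying regression slopes, partial correlations and coefficients of determination depend on the inverse of the covariance matrix $\Sigma(x)$ at age $x$. A smoothed estimate of $\Sigma(x)$ is singular once $p$ exceeds the number of subjects in the smoothing window. We determine how large $p$ can be when no sparsity is assumed. Suppose that the design density and the eigenvalues of $\Sigma$ are bounded above and below, $\Sigma$ is $s$-Hölder in operator norm, the mean components are Lipschitz, and centered projections have bounded fourth moments. Then a given entry of $\Sigma(x)^{-1}$ can be estimated at the one-dimensional rate $n^{-s/(2s+1)}$ if and only if $p=O(n/(\log n)^{1+1/s})$. Under a variance bound for quadratic forms that covers Gaussian data, the minimax error for $p\le n$ lies, up to constant factors, between two expressions of the form $n^{-s/(2s+1)+\mathrm{const}\cdot(p/n)^{s/(s+1)}}$. The exponent itself therefore deteriorates when $p$ is any fixed fraction of $n$. The same results hold for the square root and the logarithm of $\Sigma(x)$. When $p$ is of smaller order than the threshold and slightly more than four moments are bounded, we also obtain asymptotic normality and pointwise confidence intervals.

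## 1. Introduction

Imaging studies of young children record many brain regions but few visits, and often only one scan per child. Petersen, Deoni and Müller (2019) showed that such data suffice to estimate the covariance matrix $\Sigma(x)$ of regional myelin levels as a function of age. For a fixed number $p$ of regions, their local Fréchet smoother converges at the rate $n^{-2/5}$, apart from the error in estimating the mean.

The scientific questions in that study concern the inverse of $\Sigma(x)$. One wants to know which regions predict a cognitive score at a given age after adjustment for the other regions, and how much of the score is explained. The authors reported that the estimated slopes were sensitive to the inversion, already for 21 regions, and they left inference open. Finer parcellations make the difficulty worse. If $\Sigma$ has smoothness $s$, the optimal window contains about $n^{2s/(2s+1)}$ subjects, and for larger $p$ the smoothed covariance is singular.

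We show that the size of the window is not the true limit. Assume bounded eigenvalues, smoothness in operator norm, and the design, mean and fourth moment conditions of Section 4. Then the rate $n^{-s/(2s+1)}$ is attainable for an entry of $\Sigma(x)^{-1}$ exactly when
$$p=O\big(n/(\log n)^{1+1/s}\big).\tag{1.1}$$
For $s=2$, the rate $n^{-2/5}$ persists up to $n/(\log n)^{3/2}$ regions, although the window holds only about $n^{4/5}$ subjects. Beyond (1.1), under a stronger condition on fourth moments and for $p\le n$, the error grows by the factor $n^{\Theta((p/n)^{s/(s+1)})}$. This loss is caused by the variation with age. For Gaussian data with constant mean and covariance, a rescaled inverse sample covariance has entrywise error of order $n^{-1/2}$ whenever $p\le n/2$.

Earlier work on smoothly varying covariances treats fixed dimension (Yin et al., 2010; Petersen, Deoni and Müller, 2019) or reaches high dimension through sparsity (Wang and Kolar, 2014; Chen and Leng, 2016). Without sparsity, the closest results concern identically distributed observations. Koltchinskii (2021) and Koltchinskii and Li (2023) developed bias reduction for smooth functionals of a covariance matrix. Chang and Kuchibhotla (2026) obtained asymptotic normality for entries of a precision matrix under fourth moments when $p\log^2n=o(n)$. Applied within one window, these methods require $p$ to be smaller than the number of subjects in it. Kong and Valiant (2018) estimated unexplained variance when $p>n$ by unbiased estimation of matrix polynomials, and proved lower bounds; see also Lu (2026) on regression contrasts with $p>n$. Our bounds for $p>n$ are the counterpart of the results of Kong and Valiant. The main new findings are the threshold (1.1) and the behavior between that threshold and $p\asymp n$.

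Section 2 defines the targets and constructs the estimator. Section 3 relates them to age-varying regression. Section 4 contains the assumptions, the theorems and their proofs. The paper is theoretical and includes no new data analysis.

## 2. Smoothing with a Transformed Covariance as Target

### 2.1. Preliminaries

The data are i.i.d. pairs $(X_i,Y_i)$, $i=1,\dots,n$, with ages $X_i\in[0,1]$ and measurements $Y_i\in\mathbb R^p$. Write
$$\mu(t)=\mathbb E(Y\mid X=t),\qquad \Sigma(t)=\operatorname{Cov}(Y\mid X=t),\qquad \Omega(t)=\Sigma(t)^{-1}.$$
We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

Fix an age $x\in[0,1]$, unit vectors $u,v$, and $\alpha\in[-1,1)$. Let $g(y)=(1-y^\alpha)/\alpha$, with $g(y)=-\log y$ if $\alpha=0$. The target is
$$\theta=u^\top g(\Sigma(x))\,v.$$
Up to a known affine change, this Box–Cox family covers entries of the inverse ($\alpha=-1$), the logarithm ($\alpha=0$) and the square root ($\alpha=1/2$). The binomial series gives
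$$g(1-a)=\sum_{k\ge1}g_ka^k,\qquad g_k=\frac1k\prod_{j=1}^{k-1}\Big(1-\frac\alpha j\Big),\qquad ck^{-2}\le g_k\le1,\tag{2.1}$$
where $c>0$ depends only on $\alpha$. If the eigenvalues of $\Sigma(x)$ lie in $[1/\kappa,\kappa]$, then
$$\theta=g(\kappa)u^\top v+\kappa^\alpha\sum_{k\ge1}g_k\,u^\top(I-\Sigma(x)/\kappa)^kv.\tag{2.2}$$

### 2.2. Plug-in Estimation

The direct approach applies $g$ to a kernel estimate of $\Sigma(x)$ with bandwidth $h$. It meets two obstacles.

**Remark 1.** Inversion creates bias. For the sample covariance $S$ of $N>p+1$ i.i.d. centered Gaussian vectors, $\mathbb ES^{-1}=N\Sigma^{-1}/(N-p-1)$. With $N\asymp nh$, the bias of a diagonal entry dominates its standard error once $p\gg(nh)^{1/2}$.

**Remark 2.** Removing the bias within a single window is not enough. In an unbiased estimate of the $k$th term of (2.2), the component of order $k$ typically has variance of order $(nh)^{-1}\{p/(nh)\}^{k-1}$. This grows with $k$ when $p\gg nh$.

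### 2.3. Multiscale Estimation

Our estimator gives each factor in (2.2) its own bandwidth. First we remove the mean by differencing, as in Rice (1984). Order the subjects by age and, for $i\le n/2$, set
$$t_i=X_{(2i)},\qquad \hat C_i=\tfrac12\,(Y_{(2i)}-Y_{(2i-1)})(Y_{(2i)}-Y_{(2i-1)})^\top,$$
where $Y_{(i)}$ is the measurement at age $X_{(i)}$. Divide the indices $i$ into $K$ blocks according to their residue modulo $K$.

Take bandwidths $h_j=2^{-j}h_0$ for $0\le j\le J$, and write $h=h_J$. For block $b$, fit a polynomial of degree $\ell=\lceil s\rceil-1$ by least squares to the pairs $(t_i,\hat C_i)$ with $|t_i-x|\le h_j$. Denote its value at $x$ by $S_{bj}=\sum_{i\in b}w_{ij}\hat C_i$. Define
$$D_{b0}=I-S_{b0}/\kappa,\qquad D_{bj}=(S_{b,j-1}-S_{bj})/\kappa\quad(1\le j\le J).$$
With $(K)_k=K(K-1)\cdots(K-k+1)$, let
$$\tilde\theta=g(\kappa)u^\top v+\kappa^\alpha\sum_{k=1}^K\frac{g_k}{(K)_k}\sum_{\substack{b_1,\dots,b_k\\ \text{distinct}}}\ \sum_{j_1+\dots+j_k\le J}u^\top D_{b_1j_1}\cdots D_{b_kj_k}v.\tag{2.3}$$
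The estimator $\hat\theta$ is $\tilde\theta$ truncated at $\pm(1+\max_{[1/\kappa,\kappa]}|g|)$. We set $\hat\theta=0$ if one of the fits is not unique.

The restriction $j_1+\dots+j_k\le J$ is the essential feature. A factor at level $j\ge1$ has mean of order $h_j^s$ and variance proportional to $1/h_j$. A product can therefore afford a narrow window in one factor only if the others use wide windows. This is the sparse grid principle of Smolyak (1963). Related truncations appear in the estimation of integral functionals (Kerkyacharian and Picard, 1996; Robins et al., 2008). Here the number of factors grows like $\log n$, and the number of ways to distribute the levels among them produces the threshold (1.1).

Our default choice is
$$K=K_n=\lceil2\kappa^2\log n\rceil,\qquad J=\min\{j\ge0:\ 2^jh\ge(p/n)^{1/(s+1)}\}.\tag{2.4}$$
As in color coding (Alon, Yuster and Zwick, 1995), (2.3) can be evaluated by recursion over the set of blocks used and the total level. This takes at most $2^KK(J+1)^2$ matrix–vector products, which is polynomial in $n$ with a degree that grows with $\kappa$.

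## 3. Age-Varying Regression on Many Brain Regions

Let the first coordinate of $Y$ be a cognitive score and the others regional myelin levels. The slopes of the best linear predictor of the score at age $x$, the partial correlations, and the coefficient of determination are
$$\beta_j(x)=-\frac{\Omega_{1j}}{\Omega_{11}},\qquad \varrho_{jk}(x)=-\frac{\Omega_{jk}}{(\Omega_{jj}\Omega_{kk})^{1/2}},\qquad R^2(x)=1-\frac1{\Sigma_{11}\Omega_{11}},\tag{3.1}$$
for $j\ne1$ and $j\ne k$ respectively, with all matrices evaluated at $x$. No linear model is assumed. We estimate the entries of $\Omega(x)$ by (2.3) with $\alpha=-1$, and $\Sigma_{11}(x)$ by $K^{-1}\sum_b(S_{bJ})_{11}$. Diagonal estimates are truncated to $[1/(2\kappa),2\kappa]$ before substitution in (3.1).

Confidence intervals require no variance estimate. Following Kuchibhotla, Balakrishnan and Wasserman (2024), split the subjects at random into a fixed number $B$ of equal groups, and report the range of the $B$ estimates. Under the conditions of Theorem 2(b) below, the estimates are independent and each exceeds the target with probability tending to $1/2$. The interval thus has limiting coverage $1-2^{1-B}$ and length $O_p((nh)^{-1/2})$. Corollary 2 transfers this conclusion to the quantities in (3.1).

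## 4. Theoretical Justifications

Fix $s>0$, $\kappa>1$, $L>0$ and $M\ge2\kappa^2$. Put $Y^c=Y-\mu(X)$. The following conditions are to hold for all $t,t'\in[0,1]$.

- **(A1)** The density of $X$ takes values in $[1/\kappa,\kappa]$.
- **(A2)** The eigenvalues of $\Sigma(t)$ lie in $[1/\kappa,\kappa]$.
- **(A3)** $\|\Sigma^{(k)}(t)\|\le L$ for $1\le k\le\ell$, and $\|\Sigma^{(\ell)}(t)-\Sigma^{(\ell)}(t')\|\le L|t-t'|^{s-\ell}$.
- **(A4)** Each component of $\mu$ is $L$-Lipschitz.
- **(A5)** $\operatorname{Var}(Y^{c\top}AY^c\mid X=t)\le M\|A\|_F^2$ for every matrix $A$.
- **(A5′)** The inequality in (A5) holds for every $A$ of rank one.

Condition (A5′) amounts to bounded fourth moments of one-dimensional projections. Condition (A5) holds for Gaussian data and, with suitable $M$, whenever $\Sigma(t)^{-1/2}Y^c$ has conditionally independent components with bounded fourth moments. The estimator uses $s$ and $\kappa$, and we do not address adaptation to them.

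Let $\mathcal P$ be the class defined by (A1)–(A5), and $\mathcal P'$ the larger class with (A5′) in place of (A5). Let $\mathcal G\subset\mathcal P$ consist of the conditionally Gaussian models with $\mu=0$ and uniform design. For a class $\mathcal Q$, define
$$\mathcal R(\mathcal Q)=\inf_{\check\theta}\ \sup_{\mathcal Q}\ \{\mathbb E(\check\theta-\theta)^2\}^{1/2},$$
where the infimum is over all estimators. The positive constants $c,C$ may change at each occurrence and depend only on $s,\kappa,L,M,\alpha$. We assume that $n$ exceeds such a constant. Finally, set
$$\eta=\min(1,p/n)^{s/(s+1)}.$$

**Theorem 1.** *For all $p\ge2$, all $x\in[0,1]$ and all unit vectors $u,v$,*
$$c\,n^{-\frac s{2s+1}+c\eta}\le\mathcal R(\mathcal G)\le\mathcal R(\mathcal P)\le C\,n^{-\frac s{2s+1}+C\eta}\tag{4.1}$$
*and*
$$c\,n^{-C/\log(2+p/n)}\le\mathcal R(\mathcal G)\le\mathcal R(\mathcal P)\le C\,n^{-c/\log(2+p/n)}.\tag{4.2}$$

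**Theorem 2.** *(a) If $p=O(n/(\log n)^{1+1/s})$, then $\mathcal R(\mathcal P')=O(n^{-s/(2s+1)})$.*

*(b) Let $p=o(n/(\log n)^{1+1/s})$. Consider a sequence of models in $\mathcal P'$ for which $\mathbb E(|w^\top Y^c|^{4+\vartheta}\mid X=t)$ is uniformly bounded over $t$ and unit vectors $w$, for some $\vartheta>0$. Use (2.4) with $h\ge n^{-1/(s+1)}$ and $nh^{2s+1}\to0$. Then*
$$(\hat\theta-\theta)/\sigma_n\to N(0,1)\quad\text{in distribution},$$
*where $\sigma_n$ depends on the data only through the ages, and $\sigma_n\asymp(nh)^{-1/2}$ with probability tending to one.*

**Corollary 1.** *Let $p=p_n\ge2$, and let $\mathcal R$ denote $\mathcal R(\mathcal G)$ or $\mathcal R(\mathcal P)$.*

- *(a) $\mathcal R=O(n^{-s/(2s+1)})$ if and only if $p=O(n/(\log n)^{1+1/s})$. This also holds for $\mathcal R(\mathcal P')$.*
- *(b) $\mathcal R=n^{-s/(2s+1)+o(1)}$ if and only if $p=o(n)$.*
- *(c) $\mathcal R=O(n^{-\gamma})$ for some $\gamma>0$ if and only if $p=O(n)$.*
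- *(d) $\mathcal R\to0$ if and only if $p\le n^{1+o(1)}$.*

**Corollary 2.** *Theorems 1 and 2 and Corollary 1 hold with $\beta_j(x)$ or $\varrho_{jk}(x)$ in place of $\theta$. For $R^2(x)$, the upper bounds and Corollary 1(a) hold, and Theorem 2(b) holds if $R^2(x)$ is bounded away from zero.*

The bounds (4.1) describe the risk when $p/n$ is small, and (4.2) describes it otherwise. The constants in the upper and lower exponents do not match, so the exact exponent at a fixed ratio $p/n$ remains open. The four thresholds in Corollary 1 do not depend on these constants.

### 4.1. Products of Independent Matrices

One inequality underlies both the upper and the lower bounds. Let $H_1,H_2,\dots$ be finitely many independent centered random $p\times p$ matrices. A *word* is an ordered tuple $\mathbf i=(i_1,\dots,i_k)$ of distinct indices. A *chain* on $\mathbf i$ is a random variable
$$u^\top H_{i_1}R_1H_{i_2}\cdots R_{k-1}H_{i_k}v,$$
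with arbitrary nonrandom vectors $u,v$ and matrices $R_l$. Its *weight* is $|u||v|\prod_l\|R_l\|$. Chains on different index sets are uncorrelated.

**Lemma 1.** *Let $Z$ be a sum of chains on words of length $k$, in which the chains on $\mathbf i$ have total weight at most $c_{\mathbf i}$.*

- *(a) If $\mathbb E(\operatorname{tr}AH_i)^2\le\tau\|A\|_F^2$ for all $A$ and $i$, then $\mathbb EZ^2\le\tau^k\{2(p+k)\}^{k-1}\sum_{\mathbf i}c_{\mathbf i}^2$.*
- *(b) If in addition every chain has some $R_l$ of rank one, this bound may be multiplied by $2/p$.*
- *(c) If the hypothesis of (a) is assumed only for $A$ of rank one, then $\mathbb EZ^2\le\tau^kk!\,p^{k-1}\sum_{\mathbf i}c_{\mathbf i}^2$.*

*Proof.* We may assume that all words have the same index set, and that $c_{\mathbf i}$ is the exact total weight.

(a) Write $Z=\langle\mathsf t,\bigotimes_iH_i\rangle$ for a coefficient tensor $\mathsf t$. The covariance operator of $\bigotimes_iH_i$ is the tensor product of those of the $H_i$. Hence $\mathbb EZ^2\le\tau^k|\mathsf t|^2$.

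Consider a chain of weight one on $\mathbf i$, with all its vectors and matrices normalized to norm one. Put $R_k=vu^\top$, and let $\pi$ be the cyclic permutation $(i_1\,\cdots\,i_k)$. The coefficient tensor $\mathsf t_1$ of this chain links the column index of $H_{i_l}$ to the row index of $H_{\pi(i_l)}$ through $R_l$. Let $\mathsf t_2$ and $\pi'$ belong to a second such chain, on $\mathbf i'$.

Then $\langle\mathsf t_1,\mathsf t_2\rangle$ is a product of traces, one for each cycle of $\sigma=\pi'^{-1}\pi$. Each trace has modulus at most $p$, and at most one if it contains a factor of rank one. Since $R_k$ has rank one,
$$|\langle\mathsf t_1,\mathsf t_2\rangle|\le p^{\#\sigma-1},$$
where $\#\sigma$ is the number of cycles. Each $\sigma$ arises from at most $k$ words $\mathbf i'$, and $\sum_\sigma p^{\#\sigma}=p(p+1)\cdots(p+k-1)$. Therefore
$$\sum_{\mathbf i'}\sup_{\mathsf t_2}|\langle\mathsf t_1,\mathsf t_2\rangle|\le k(p+k)^{k-1}\le\{2(p+k)\}^{k-1}.\tag{4.3}$$
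The part of $\mathsf t$ belonging to $\mathbf i$ is $c_{\mathbf i}$ times a convex combination of tensors of weight one. Expanding $|\mathsf t|^2$ and using $2c_{\mathbf i}c_{\mathbf i'}\le c_{\mathbf i}^2+c_{\mathbf i'}^2$ proves (a).

(b) Now $\mathsf t_1$ has links of rank one leaving two indices, $i_l$ and $i_k$. If they lie in different cycles of $\sigma$, the inner product is at most $p^{\#\sigma-2}$. Otherwise, composing $\sigma$ with their transposition gives a permutation $\sigma'$ with one more cycle, and $p^{\#\sigma-1}=p^{\#\sigma'-2}$. The map $\sigma\mapsto\sigma'$ is injective. So (4.3) improves by the factor $2/p$.

(c) The hypothesis gives $\mathbb E(w'^\top H_iw)^2\le\tau|w'|^2|w|^2$, and hence $\mathbb E|H_iw|^2\le p\tau|w|^2$. By successive conditioning, a chain of weight one has second moment at most $\tau^kp^{k-1}$. Minkowski's inequality and the Cauchy–Schwarz inequality over the $k!$ words give the claim. $\square$

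### 4.2. Upper Bounds

Put $q=1-1/(2\kappa^2)$, so that $q^{K_n}\le1/n$, and put $\epsilon_n=(\log n/n)^{\min(s,1)}+p(\log n/n)^2$.

**Lemma 2.** *Suppose that $p\le n^{3/2}$, $1\le K\le K_n$, $h\ge(\log n)^2/n$, $h^s\ge\epsilon_n$, and $h_0$ is at most a sufficiently small constant. There is an event of probability at least $1-1/n$, determined by the ages, on which the following holds conditionally on the ages. We have $\tilde\theta-\theta=U_0+\dots+U_K$, where $U_0$ is nonrandom and $U_1,\dots,U_K$ are centered and uncorrelated. In $\mathcal P'$,*
$$|U_0|\le Cq^K+Ch^se^{CJh_0^s},\qquad \mathbb EU_m^2\le\frac C{nh}\Big(\frac{Cp\log n}{nh_0}\Big)^{m-1}\quad(m\ge1).\tag{4.4}$$
*In $\mathcal P$, also*
$$\mathbb EU_m^2\le\frac C{nh}\binom{J+m-1}{m-1}\Big(\frac{C(p+K)}{nh_0}\Big)^{m-1}\quad(m\ge1).\tag{4.5}$$

*Proof. Step 1: the design.* By Chernoff's inequality on a grid, with probability at least $1-1/n$, every subinterval of $[0,1]$ of length $d\ge C\log n/n$ contains between $cnd$ and $Cnd$ ages. We condition on ages with this property. Neighboring ages are then $O(\log n/n)$ apart. Since $K=O(\log n)$, each block has $\asymp nd/K$ points $t_i$ in any subinterval whose length $d$ is at least a fixed multiple of $h$.

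By compactness, a polynomial of degree at most $\ell$ with unit coefficient vector has modulus at least $c$ on some subinterval of $[0,1]$ of length $c$, and likewise for $[-1,0]$. The Gram matrix of each local fit, in the variable $(t-x)/h_j$, thus has smallest eigenvalue at least $cnh_j/K$. Consequently
$$|w_{ij}|\le\frac{CK}{nh_j}\mathbf 1\{|t_i-x|\le h_j\}.\tag{4.6}$$
Conditions (A3) and (A4) give $\|\mathbb E\hat C_i-\Sigma(t_i)\|\le C\epsilon_n$. The weights reproduce polynomials of degree $\ell$, so Taylor's formula yields $\|\mathbb ES_{bj}-\Sigma(x)\|\le Ch_j^s$.

Let $H_i=\hat C_i-\mathbb E\hat C_i$. The difference defining $\hat C_i$ has the form $d+e-e'$, with $e,e'$ independent centered measurements and $|d|\le C$. Up to a constant,
$$2\operatorname{tr}(A\hat C_i)=e^\top Ae+e'^\top Ae'-e^\top(A+A^\top)e'+d^\top(A+A^\top)(e-e').\tag{4.7}$$
Hence the $H_i$ satisfy the hypothesis of Lemma 1(a) in $\mathcal P$, and that of Lemma 1(c) in $\mathcal P'$, with $\tau=C$.

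*Step 2: the bias.* Let $\bar D_{bj}=\mathbb ED_{bj}$ for $j\le J$, and $\bar D_{b,J+1}=(\mathbb ES_{bJ}-\Sigma(x))/\kappa$. For small $h_0$,
$$\sum_{j=0}^{J+1}\bar D_{bj}=I-\Sigma(x)/\kappa,\qquad \sum_{j=0}^{J+1}\|\bar D_{bj}\|\le q,\qquad \|\bar D_{bj}\|\le Ch_0^s2^{-sj}\quad(j\ge1).\tag{4.8}$$
The blocks are independent. So $U_0=\mathbb E\tilde\theta-\theta$ consists of the terms of (2.2) with $k>K$, which contribute at most $Cq^K$, and of products of the $\bar D_{bj}$ with total level $l>J$. The products of total level $l$ contribute at most $C2^{-sl}$ times the coefficient of $z^l$ in
$$\sum_{k\ge0}\Big(q+\frac{Ch_0^sz}{1-z}\Big)^k=\frac1{1-q}\cdot\frac{1-z}{1-(1+y)z},\qquad y=\frac{Ch_0^s}{1-q}.$$
That coefficient is $y(1+y)^{l-1}/(1-q)$. Since $1+y\le2^{s/2}$ for small $h_0$, summing over $l>J$ gives the bound on $U_0$.

*Step 3: the variance.* Write $D_{bj}=\bar D_{bj}+\sum_{i\in b}d_{ij}H_i$, where $d_{ij}=(w_{i,j-1}-w_{ij})/\kappa$ and $w_{i,-1}=0$. By (4.6),
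$$\sum_i|d_{ij}d_{ij'}|\le\frac{CK^2}{nh_0}\,2^{(j+j')/2}\,2^{-|j-j'|/2}.\tag{4.9}$$
Let $U_m$ collect the terms of (2.3) with exactly $m$ factors $H_i$. It is a sum of chains on words of length $m$.

Fix such a word. In a product of length $k$, there are $\binom km$ positions for its letters and $(K-m)_{k-m}=(K)_k/(K)_m$ choices for the remaining blocks. Write $|\mathbf j|=j_1+\dots+j_m$. By (4.8) and $(K)_m\ge(K/e)^m$, the total weight on the word is at most
$$\frac{\kappa}{(K)_m}\sum_{k\ge m}\binom kmq^{k-m}\sum_{|\mathbf j|\le J}\prod_{l=1}^m|d_{i_lj_l}|\ \le\ \Big(\frac CK\Big)^m\sum_{|\mathbf j|\le J}\prod_{l=1}^m|d_{i_lj_l}|=:c_{\mathbf i}.$$
Using (4.9) and $2\cdot2^{(|\mathbf j|+|\mathbf j'|)/2}\le2^{|\mathbf j|}+2^{|\mathbf j'|}$, we obtain
$$\sum_{\mathbf i}c_{\mathbf i}^2\le\Big(\frac C{nh_0}\Big)^m\sum_{|\mathbf j|\le J}2^{|\mathbf j|}\le\Big(\frac C{nh_0}\Big)^m2^{J+1}\binom{J+m-1}{m-1}.$$
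Lemma 1(a) now gives (4.5). Lemma 1(c) gives the variance bound in (4.4), because $m!\binom{J+m-1}{m-1}\le m(J+m)^{m-1}\le(C\log n)^{m-1}$. $\square$

Since $\hat\theta$ is bounded, the exceptional event in Lemma 2 adds only $O(1/n)$ to the mean squared error.

*Proof of the upper bounds in Theorem 1.* If $\eta$ exceeds a small constant, the upper bound in (4.1) is trivial for large $C$. Otherwise take $h=n^{-1/(2s+1)}$ and use (2.4). Then $Jh_0^s\le C\eta\log n$, and
$$y:=C(p+K)/(nh_0)\le C\eta+CK/(nh)\le1/2.$$
The sum of (4.5) over $m$ is at most $C(nh)^{-1}(1-y)^{-J-1}\le C(nh)^{-1}n^{C\eta}$. With the bias bound, this proves the claim.

For (4.2), take $K=J=\lfloor c_1\log n/\log(2+p/n)\rfloor$, where $c_1$ and $h_0$ are small constants. If $K=0$ the claim is trivial. Otherwise $p\le n^{1+c_1}$ and Lemma 2 applies. The bias is at most $Cq^K+C2^{-sK/2}$. By (4.5), the variance is at most $n^{-1}\{C(2+p/n)\}^K$, which is at most $n^{-1/2}$ for small $c_1$. $\square$

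*Proof of Theorem 2.* (a) Take $K=K_n$ and $h=n^{-1/(2s+1)}$. Let $J$ be minimal with $2^Jh\ge C_0(\log n)^{-1/s}$. Choose the constant $C_0$ so large that the ratio in (4.4) is at most $1/2$. The variance is then $O(1/(nh))$. Since $Jh_0^s=O(1)$, the bias is $O(h^s)$.

(b) Here $\eta\log n\to0$. Thus $h_0$, $Jh_0^s$ and $p\log n/(nh_0)$ all tend to zero. By (4.4), $\hat\theta-\theta=U_1+o_p((nh)^{-1/2})$.

Let $\Psi$ be the symmetric matrix for which $H\mapsto\operatorname{tr}(\Psi H)$ is the derivative of $\Sigma\mapsto u^\top g(\Sigma)v$ at $\Sigma(x)$. We can write
$$U_1=K^{-1}\sum_i\sum_{j\le J}d_{ij}\mathcal L_{ij}(H_i),$$
where the linear form $\mathcal L_{ij}$ collects the factors $\bar D$ surrounding $H_i$, averaged over their blocks. If the restriction on their levels were dropped and the terms with $k>K$ restored, then by (4.8) and (2.2) this form would be $H\mapsto-\kappa\operatorname{tr}(\Psi H)$. Each missing term has $k>K$ or contains a factor $\bar D$ of positive level. Their total weight is therefore at most $C(Kq^K+h_0^s)=o(1)$.

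Since $\sum_jd_{ij}=-w_{iJ}/\kappa$, Lemma 1(c) and (4.9) give
$$\hat\theta-\theta=\sum_i\bar w_i\operatorname{tr}(\Psi H_i)+o_p((nh)^{-1/2}),\qquad \bar w_i=w_{iJ}/K.\tag{4.10}$$

Let $\sigma_n^2$ be the conditional variance of this sum. By (2.2), $\Psi$ has bounded nuclear norm, so the variables $\operatorname{tr}(\Psi H_i)$ have bounded moments of order $2+\vartheta/2$. The term of (4.7) that involves both $e$ and $e'$ as a product is uncorrelated with the other terms. Hence $\operatorname{Var}\{\operatorname{tr}(\Psi H_i)\}\ge\kappa^{-2}\|\Psi\|_F^2$.

In an eigenbasis of $\Sigma(x)$, $\Psi$ is the entrywise product of $(uv^\top+vu^\top)/2$ with divided differences of $g$. These are bounded away from zero, so $\|\Psi\|_F\ge c$. The $\bar w_i$ sum to one, are $O(1/(nh))$, and vanish for all but $O(nh)$ indices. Thus $\sigma_n^2\asymp1/(nh)$, and Lyapunov's theorem applies. $\square$

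### 4.3. Lower Bounds

It suffices to treat $u=v$. Indeed, $(uv^\top+vu^\top)/2=\lambda_1ee^\top+\lambda_2e'e'^\top$ for orthonormal $e,e'$ with $|\lambda_1|\ge1/2$. In the submodel where $\Sigma(t)e'=e'$ for all $t$, the coordinate along $e'$ is independent noise and $\theta=\lambda_1e^\top g(\Sigma(x))e$. Replacing $p$ by $p-1$ only changes constants.

Write $\mathcal R_p$ for $\mathcal R(\mathcal G)$ in dimension $p$ with $u=v$. Adding a coordinate of independent noise shows that $\mathcal R_p$ is nondecreasing in $p$.

We compare two mixtures, in the manner of Lepski, Nemirovski and Spokoiny (1999). The covariance has a small number of spikes in random directions, indexed by points of a circle. The two mixtures differ in whether $u$ is correlated with the even or the odd spikes. To bound their distance, we approximate the posterior of the spike directions by a Gaussian law, whose covariance varies smoothly around the circle.

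Hats now denote Fourier coefficients in $\omega$. Let
$$a(t,\omega)=\sum_j\varphi_j(t)e^{\mathrm ij\omega}$$
be a trigonometric polynomial with $\varphi_j=\varphi_{-j}\ge0$ and $0\le a\le\bar a<1$. Let $c_l(t_1,\dots,t_k)$ be the $l$th Fourier coefficient of $\prod_{i\le k}a(t_i,\cdot)$. Define
$$\Phi(\omega)=g(1-a(x,\omega)),\qquad V(l)=p\sum_{k\ge1}(8n/p)^k\,\mathbb E\,c_l(X_1,\dots,X_k)^2.$$
All Fourier coefficients of $\Phi$ are nonnegative by (2.1). The Hölder norm of a function of $t$ will mean the largest of the sup norms of its derivatives of orders $0,\dots,\ell$ and the seminorm in (A3).

**Lemma 3.** *There is a constant $\delta_0>0$ with the following property. Let $J\ge1$ be an integer and let $\zeta\in(0,1]$. Suppose that*

- *(i) $\bar a\le\delta_0$, and $a(\cdot,\omega)$ has Hölder norm at most $\delta_0$ for every $\omega$;*
- *(ii) $n\Pr\{a(X,\cdot)\not\equiv0\}\le\delta_0p$, $\ J^2\le\delta_0p$, and $\zeta J\bar a\le\delta_0$;*
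- *(iii) $\sum_{l=1,3,5,\dots}V(lJ)^{1/2}\le\delta_0$.*

*Then $\mathcal R_p\ge c\,\zeta^2\hat\Phi(J)-CJp^{-1/2}$.*

*Proof. Step 1: the two mixtures.* Let $\omega_\nu=\pi\nu/J$ for $1\le\nu\le2J$. For a smooth even function $\phi$ on the circle, put
$$\Delta\phi=\frac1J\sum_\nu(-1)^\nu\phi(\omega_\nu)=4\sum_{l=1,3,5,\dots}\hat\phi(lJ).\tag{4.11}$$
Let $W_0,\dots,W_{2J}$ be independent $N(0,I_p)$ vectors. Set $W=(W_1,\dots,W_{2J})$ and $Q=W^\top W/p$. With $b=a/(1-a)$, let $A(t)$ and $B(t)$ be the diagonal matrices with entries $a(t,\omega_\nu)$ and $b(t,\omega_\nu)$.

Given $W$, draw uniform ages and centered Gaussian measurements with precision $\Omega(t)=I+WB(t)W^\top/p$. By the Woodbury identity, when $\|Q-I\|\le1/2$,
$$\Sigma(t)=I-p^{-1}W\{I+A(t)(Q-I)\}^{-1}A(t)W^\top.\tag{4.12}$$
Under hypothesis $\iota\in\{0,1\}$, reveal in addition the vector
$$\xi=W_0+\zeta J^{-1/2}\sum_{1\le\nu\le2J,\ \nu\equiv\iota\ (\mathrm{mod}\ 2)}W_\nu.$$

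Let $\mathcal A$ be the event that the Gram matrix of $(W_0,\dots,W_{2J})/\sqrt p$ is within $\epsilon=10(2J+1)/\sqrt p$ of the identity in Frobenius norm. Markov's inequality gives $\Pr(\mathcal A)\ge0.98$, and $\epsilon\le1/2$ by (ii). The Hölder norm is submultiplicative up to a constant. So on $\mathcal A$, a Neumann expansion of (4.12) shows that $\Sigma-I$ has Hölder norm at most $C\delta_0$. The model and all its rotations then belong to $\mathcal G$.

On $\mathcal A$, polar decomposition replaces the vectors $W_\nu/\sqrt p$ by orthonormal ones with an error of at most $\epsilon$ in operator norm. This changes $\xi/|\xi|$ and $\Sigma(x)$ by $O(\epsilon)$, and by (2.1) it changes $g(\Sigma(x))$ by $O(\epsilon)$ as well. Consequently
$$\frac{\xi^\top g(\Sigma(x))\xi}{|\xi|^2}=\theta_\iota+O(\epsilon),\qquad \theta_\iota=\frac{\zeta^2}{1+\zeta^2}\cdot\frac1J\sum_{\nu\equiv\iota}\Phi(\omega_\nu).$$
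By (4.11), $\theta_0-\theta_1\ge2\zeta^2\hat\Phi(J)$.

Take an estimator with maximal root mean squared error $\mathsf r$ over $\mathcal G$. Apply it to the data after an orthogonal transformation that sends $\xi/|\xi|$ to $u$. Under hypothesis $\iota$, the result is within $10\mathsf r+C\epsilon$ of $\theta_\iota$ with probability at least $0.97$. The lemma therefore follows if the two joint laws of the data and $\xi$ are within $1/2$ in total variation.

The data have the same law under both hypotheses. This distance is thus the expected distance between the two conditional laws of $\xi$ given the data. Let $N$ be the number of subjects with $a(X_i,\cdot)\not\equiv0$. The others carry no information about $W$. By (ii), $\Pr(N>p)\le\delta_0$. In Steps 2–4 we fix ages with $N\le p$, and $i$ runs over these $N$ subjects. A subscript $i$ on $a,b,A,B$ means evaluation at $X_i$.

*Step 2: Gaussian approximation of the posterior.* With $y_i=Y_i/\sqrt p$, define
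$$P(\omega)=\Big(1-\frac1p\sum_ia_i(\omega)\Big)I+\sum_ib_i(\omega)y_iy_i^\top,\qquad G(\omega)=P(\omega)^{-1}.$$
Then $P\succeq I/2$. Let $\Gamma$ be the law under which the columns of $W$ are independent $N(0,G(\omega_\nu))$. Let $\Pi$ be the posterior of $W$ given the data. Comparing densities,
$$\log\frac{d\Pi}{d\Gamma}(W)=\frac12\sum_i\{\log\det(I+B_iQ)-\operatorname{tr}(A_iQ)\}+\text{const}.$$
Since $A_i=(I+B_i)^{-1}B_i$, the gradient of this function is
$$\frac Wp\sum_i\{(I+B_iQ)^{-1}B_i-A_i\}=\frac Wp\sum_i(I+B_iQ)^{-1}B_i(I-Q)A_i.$$
The matrix $(I+B_iQ)^{-1}B_i=B_i^{1/2}(I+B_i^{1/2}QB_i^{1/2})^{-1}B_i^{1/2}$ has norm at most $2\bar a$. So the gradient has Frobenius norm at most $2\bar a^2\|W\|\|Q-I\|_F$. We have $\|W\|^2\le p(1+\|Q-I\|_F)$ and $\mathbb E\|Q-I\|_F^4\le CJ^4/p^2$. Hence the mean square of the gradient under the prior is at most $C\bar a^4J^2$.

For a Gaussian law $\Gamma$ with covariance at most $2I$, the inequalities of Gross (1975) and Talagrand (1996) together give
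$$\mathcal W_2(\Pi,\Gamma)^2\le4\int\Big\|\nabla\log\frac{d\Pi}{d\Gamma}\Big\|_F^2\,d\Pi,$$
where $\mathcal W_2$ is the quadratic Wasserstein distance. Averaging over the data turns the posterior into the prior. Thus $\mathbb E\mathcal W_2(\Pi,\Gamma)\le C\bar a^2J$.

The vector $\xi$ is a $\zeta$-Lipschitz function of $W$ plus independent standard Gaussian noise. Its conditional law is therefore within $\zeta\mathcal W_2(\Pi,\Gamma)$ in total variation of
$$N\Big(0,\ I+\zeta^2J^{-1}\sum_{\nu\equiv\iota}G(\omega_\nu)\Big).$$
These two covariance matrices have eigenvalues in $[1,3]$. By Pinsker's inequality, the two Gaussian laws are within $C\zeta^2\|\Delta G\|_F$. The expected distance between the conditional laws of $\xi$ is thus at most
$$C\zeta J\bar a+C\zeta^2\,\mathbb E\|\Delta G\|_F.\tag{4.13}$$

*Step 3: removal of the spikes.* Write $y_i=\Sigma(X_i)^{1/2}z_i$, where the $z_i$ are independent $N(0,I/p)$ vectors, independent of $W$. Define $P_0$ and $G_0$ like $P$ and $G$, with $z_i$ in place of $y_i$. Let $y$ and $z$ be the matrices with columns $y_i$ and $z_i$.

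Since $\|I-\Sigma^{1/2}\|_F\le\|\Omega-I\|_F\le2\bar a\|Q\|_F$, we have $\mathbb E\|y-z\|_F^2\le C\bar a^2J$. Also $\mathbb E\|z\|^2\le C$ because $N\le p$ (Davidson and Szarek, 2001). For every $\omega$,
$$\|G-G_0\|_F\le4\|P-P_0\|_F\le8\bar a\|y-z\|_F(2\|z\|+\|y-z\|_F).$$
It follows that $\mathbb E\|G-G_0\|_F\le CJ\bar a$.

*Step 4: a polynomial approximation to $G_0$.* Put $H_i=I/p-z_iz_i^\top$ and $E_i=a_i(\omega)H_i$, and define
$$T(\omega)=I+\sum_{k\ge1}\ \sum_{\text{words }(i_1,\dots,i_k)}E_{i_1}\cdots E_{i_k}.$$
We show that $\mathbb E\|G_0-T\|_F\le C\bar a^2$ for every $\omega$. The algebra is modeled on the Ihara–Bass identity for non-backtracking walks (Bass, 1992).

Lemma 1(a) applies with $\tau=2/p^2$ and $k\le N\le p$. It gives
$$\mathbb EZ^2\le\frac1{4p}\Big(\frac8p\Big)^k\sum_{\mathbf i}c_{\mathbf i}^2.\tag{4.14}$$
Let $T_i$ be the sum of $I$ and the terms of $T$ that omit $i$. Let $T_i'$ be the sum of the terms that contain $i$ in a position other than the first. Then
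$$T=I+\sum_iE_iT_i,\qquad T=(I+E_i)T_i+T_i'.$$
We have $P_0=I-\sum_iF_i$ with $F_i=a_iI/p-b_iz_iz_i^\top$. Using $b_i-a_i=a_ib_i$,
$$E_i-F_i(I+E_i)=f_iz_iz_i^\top-\frac{a_i^2}{p^2}I,\qquad f_i=a_ib_i(1-|z_i|^2)+\frac{a_i(a_i+b_i)}p.$$
Combining these identities,
$$P_0T-I=\sum_iz_ir_i^\top-\sum_i\Big(\frac{a_i^2}{p^2}T_i+\frac{a_i}pT_i'\Big),\qquad r_i^\top=f_iz_i^\top T_i+b_iz_i^\top T_i'.\tag{4.15}$$

Apply (4.14) entry by entry, using $\sum_ia_i^2\le p\bar a^2$. This gives $\mathbb E|w^\top T_i|^2\le2|w|^2$ for nonrandom $w$, and
$$\mathbb E\|T_i'\|_F^2\le2\bar a^2\sum_{k\ge1}k(8\bar a^2)^{k-1}\le C\bar a^2.$$
So the second sum in (4.15) has expected Frobenius norm at most $C\bar a^2$. Since $T_i$ is independent of $z_i$, we also have $\mathbb E|f_iz_i^\top T_i|^2\le C\bar a^4/p$.

Next condition on $z_i$. The row vector $z_i^\top T_i'$ is the sum of
$$a_i\,z_i^\top E_{l_1}\cdots E_{l_j}\,(I/p-z_iz_i^\top)\,E_{l_{j+1}}\cdots E_{l_k}$$
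over words $(l_1,\dots,l_k)$ that omit $i$ and over $1\le j\le k$. We split it into three parts.

- The terms containing $I/p$ have total conditional mean square at most $C\bar a^2|z_i|^2/p^2$, by (4.14) applied to each coordinate.
- The terms containing $z_iz_i^\top$ with $j=k$ sum to $-a_i\{z_i^\top(T_i-I)z_i\}z_i^\top$. By (4.14) applied to the scalar in braces, the conditional mean square is at most $C\bar a^2|z_i|^6/p$.
- The terms containing $z_iz_i^\top$ with $j<k$ have an inner matrix of rank one. By Lemma 1(b), each coordinate of their sum has conditional mean square at most $Cp^{-2}\bar a^2|z_i|^6\sum_kk^2(8\bar a^2)^k$.

Altogether $\mathbb E|r_i|^2\le C\bar a^4/p$, and so
$$\mathbb E\Big\|\sum_iz_ir_i^\top\Big\|_F\le(\mathbb E\|z\|^2)^{1/2}\Big(\sum_i\mathbb E|r_i|^2\Big)^{1/2}\le C\bar a^2.$$
The claim follows from $T-G_0=G_0(P_0T-I)$ and $\|G_0\|\le2$.

*Step 5: conclusion.* For $l\ne0$, the coefficient of $H_{i_1}\cdots H_{i_k}$ in $\hat T(l)$ is $c_l(X_{i_1},\dots,X_{i_k})$. Apply (4.14) to each of the $p^2$ entries and average over the ages. This gives
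$$\mathbb E\big[\|\hat T(l)\|_F^2\,\mathbf 1\{N\le p\}\big]\le V(l).$$
By (4.11) and (iii), $\mathbb E[\|\Delta T\|_F\mathbf 1\{N\le p\}]\le4\delta_0$. Steps 3 and 4 give $\mathbb E\|\Delta G-\Delta T\|_F\le CJ\bar a$ when $N\le p$. By (4.13) and (ii), the total variation distance is at most $C\delta_0$, which is at most $1/2$ for small $\delta_0$. $\square$

*Proof of the lower bound in (4.1).* By monotonicity we may assume $p\le n$. Let $\psi$ be a smooth function with $0\le\psi\le1$, equal to one on $[-1/2,1/2]$ and zero outside $[-1,1]$. Throughout, $\delta>0$ is a small constant.

In dimension one, compare the variance functions $1$ and $1-\delta h^s\psi((t-x)/h)$ with $h=n^{-1/(2s+1)}$. The samples have Kullback–Leibler divergence $O(\delta^2)$. The two-point argument gives $\mathcal R_p\ge cn^{-s/(2s+1)}$. This proves the claim if $\eta\log n\le C_2$, for any fixed constant $C_2$.

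Suppose now that $\eta\log n>C_2\ge1$, so that $p\ge n/(\log n)^{1+1/s}$. Set
$$h_j=2^{-j}\eta^{1/s},\qquad \lambda=\delta\eta/2,\qquad m=\lceil2/\lambda\rceil,\qquad \rho=2^{s+1/2}.$$
Then $nh_0=p/\eta$ and $2\le\lambda m\le3$. Let $J$ be the smallest integer with $\rho^{2J}\ge\eta p$. We have $J\asymp\log n$, and $J\ge m$ if $C_2$ is large enough in terms of $\delta$. Define
$$a(t,\omega)=2\lambda\sum_{j=m}^{3m}2^{-sj}\,\psi\Big(\frac{t-x}{h_j}\Big)(1+\cos j\omega),\qquad \zeta=\min(1,2^{sm}/J).$$
Thus $\varphi_{\pm j}(t)=\lambda2^{-sj}\psi((t-x)/h_j)$ for $m\le j\le3m$, and $\varphi_0=2\sum_{j>0}\varphi_j$. We may take $\bar a=C\delta2^{-sm}$.

*Conditions (i) and (ii).* The derivatives of $a$ in $t$ of orders up to $\ell$ are bounded by $C\delta$. The derivatives of the different bumps are supported on sets with disjoint interiors. So the derivative of order $\ell+1$ is bounded by $C\delta|t-x|^{s-\ell-1}$, and integration gives (i). Condition (ii) follows from $nh_m=2^{-m}p/\eta\le\delta m2^{-m}p$, from $J^2=o(p)$, and from the choice of $\zeta$.

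*Condition (iii).* Put $\tilde\varphi_j=\rho^j\varphi_j$ and $\gamma_j=\sum_{j'}\int\tilde\varphi_j\tilde\varphi_{j'}$. For $j,j'>0$ we have $\int\tilde\varphi_j\tilde\varphi_{j'}\le2\lambda^2h_02^{-|j-j'|/2}$. Moreover $\sum_{j\le0}\|\tilde\varphi_j\|_{L^2}\le C\lambda h_0^{1/2}\rho^{-m}$. Hence $\gamma_j\le C\lambda^2h_0$ for all $j$, and at most $7m$ of the $\gamma_j$ are nonzero. It follows that
$$\frac{8n}p\max_j\gamma_j\le C\delta^2\eta,\qquad \frac{8n}p\sum_j\gamma_j\le C\delta\le\frac12.$$
Now $\rho^lc_l(t_1,\dots,t_k)=\sum_{j_1+\dots+j_k=l}\prod_i\tilde\varphi_{j_i}(t_i)$, and all terms are nonnegative. Expand the square and drop the constraint in one of the two sums. This yields
$$\rho^{2l}\,\mathbb Ec_l^2\le\sum_{j_1+\dots+j_k=l}\prod_i\gamma_{j_i}\le\max_j\gamma_j\Big(\sum_j\gamma_j\Big)^{k-1}.$$
Therefore $V(l)\le C\delta^2\eta p\,\rho^{-2l}$. By the choice of $J$, (iii) holds for small $\delta$.

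*The separation.* Define
$$\mathcal N(l)=\sum_{k\ge1}\lambda^k\,\#\{(j_1,\dots,j_k):\ m\le j_i\le3m,\ j_1+\dots+j_k=l\}.$$
Then $\mathcal N(l)\ge\lambda$ for $m\le l\le3m$, and $\mathcal N(l)\ge\lambda\sum_{j=m}^{2m}\mathcal N(l-j)$ for $l>3m$. Since $\lambda m\ge2$, induction gives $\mathcal N(l)\ge\lambda2^{l/(3m)-1}$ for all $l\ge m$.

In the expansion of $\hat\Phi(J)$, keep only the products of positive frequencies. They have at most $J/m$ factors. By (2.1) and the identity $\eta(\eta p)^{-s/(2s+1)}=n^{-s/(2s+1)}$,
$$\hat\Phi(J)\ge c(m/J)^22^{-sJ}\mathcal N(J)\ge c\,n^{-s/(2s+1)}(m/J)^22^{J/(3m)}.$$
We have $(m/J)^22^{J/(12m)}\ge c$. We also have $\zeta^22^{J/(6m)}\ge c$, because $2sm+J/(6m)\ge2(sJ/3)^{1/2}$. Hence
$$\zeta^2\hat\Phi(J)\ge c\,n^{-s/(2s+1)}2^{J/(12m)}\ge c\,n^{-s/(2s+1)+c\eta}.$$
Since $Jp^{-1/2}=o(n^{-s/(2s+1)})$, Lemma 3 completes the proof. $\square$

*Proof of the lower bound in (4.2).* If $p\le C_1n$ for a fixed constant $C_1$, the claim follows from (4.1). For $p>C_1n$, take
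$$a(t,\omega)=\delta(1+\cos\omega),\qquad J=\lceil\log p/\log(p/n)\rceil,\qquad \zeta=1/J.$$
Here $c_l=0$ for $k<l$, and $|c_l|\le(2\delta)^k$. So $V(l)\le C\delta^2p(n/p)^l$. The conditions of Lemma 3 hold for small $\delta$ and large $C_1$, and
$$\zeta^2\hat\Phi(J)\ge J^{-2}g_J(\delta/2)^J\ge e^{-CJ},\qquad J\le2+\frac{\log n}{\log(p/n)}.$$
The constant $C$ does not depend on $C_1$. For large $C_1$ we thus have $e^{-CJ}\ge cn^{-1/4}$, which dominates $Jp^{-1/2}$. $\square$

### 4.4. Proofs of the Corollaries

*Proof of Corollary 1.* The product $\eta\log n$ is bounded exactly when (1.1) holds, and $\eta\to0$ exactly when $p=o(n)$. Parts (a) and (b) follow from (4.1) and Theorem 2(a). Parts (c) and (d) follow from (4.2). $\square$

*Proof of Corollary 2.* The functions in (3.1) are Lipschitz on the truncated ranges. With $h=n^{-1/(2s+1)}$, the estimate of $\Sigma_{11}(x)$ has error $O(n^{-s/(2s+1)})$ for every $p$, by Step 1 of Lemma 2 applied to the first coordinate. This gives the upper bounds.

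For the lower bounds, let $e_j$ denote the coordinate vectors, and put $e=(e_j+e_k)/\sqrt2$ and $e'=(e_j-e_k)/\sqrt2$. Restrict to models with $\Sigma(t)e'=e'$, and write $y=e^\top\Omega(x)e$. Then $\varrho_{jk}(x)=(1-y)/(1+y)$, and for $k=1$ this also equals $\beta_j(x)$. The map is bi-Lipschitz on $[1/\kappa,\kappa]$, so the lower bounds for $y$ transfer.

If $R^2(x)$ could be estimated at the rate $n^{-s/(2s+1)}$, so could $\Omega_{11}=\{\Sigma_{11}(1-R^2)\}^{-1}$. This forces (1.1).

Finally, the delta method gives an expansion of the form (4.10) for each quantity in (3.1), with $\Psi$ of bounded nuclear norm. It remains to check that $\|\Psi\|_F$ is bounded below. For $\beta_j$ and $\varrho_{jk}$, the matrix $-\Sigma\Psi\Sigma$ is the gradient with respect to $\Omega$, and it has an off-diagonal entry bounded away from zero. For $R^2$,
$$\Psi=(1-R^2)\Big(\frac{e_1e_1^\top}{\Sigma_{11}}-\frac{\Omega e_1e_1^\top\Omega}{\Omega_{11}}\Big),\qquad \|\Sigma^{1/2}\Psi\Sigma^{1/2}\|_F^2=2R^2(1-R^2)^2,$$
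and $1-R^2\ge\kappa^{-2}$. The proof of Theorem 2(b) then applies. $\square$
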